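# The Cost of Change-Loss Reinsurance Applied Claim by Claim under the Value-at-Risk Criterion

Claude

*Autonomous unpublished manuscript*

Tan and Weng (2012) showed that a change-loss treaty minimizes value-at-risk (VaR) under a profitability constraint among all increasing convex treaties written on the aggregate loss. This paper determines how much of that conclusion survives when the treaty is applied to each claim of a random sum with independent, identically distributed claims. We compare the retained VaR of an arbitrary increasing convex treaty with that of the best change-loss treaty having the same expected ceded loss. Let $N$ be the number of claims and $\alpha$ the tail probability, and suppose $\Pr\{N\ge2\}>\alpha$. The worst-case ratio over claim size distributions is then at least 2. It is exactly 2 if $N$ is Poisson with any mean and $\alpha\le5\%$. It is also exactly 2, for every such $\alpha$, if the probabilities $\Pr\{N=k\}$ do not increase from $k=2$ onward. Over all counts bounded by $n$, the worst-case ratio is exactly $n$. The upper bounds remain valid when the reinsurance premium is added to the objective, and for Poisson counts the factor 2 is then approached as $\alpha\to0$.

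**Keywords:** value-at-risk (VaR); optimal reinsurance; change-loss treaty; collective risk model; convex order

## Introduction

Results on optimal reinsurance are useful largely because they reduce a choice among functions to a choice of one or two parameters. Cai *et al.* (2008) obtained such a reduction for the VaR criterion and increasing convex ceded loss functions. Cheung (2010) and Chi and Tan (2011) gave simpler derivations. Tan and Weng (2012) added a constraint on expected profit and found that a change-loss treaty $c(x-d)_+$ is always optimal. This family contains the stop-loss and quota-share treaties.

Tan and Weng allow the loss to be a random sum, but their treaty acts on the total. Many treaties act on the individual claims instead. For criteria that respect the convex order this causes little difficulty, and excess-of-loss cover is optimal for independent and for suitably positively dependent risks (Denuit and Vermandele, 1998; Cai and Wei, 2012). VaR does not respect the convex order, and recent work on several risks proceeds in other ways. Aboagye *et al.* (2024) optimize the retention within the excess-of-loss family. Fadina *et al.* (2025) and Boonen *et al.* (2025) derive treaties with few parameters under worst-case dependence, and the latter treat independent risks through a normal approximation. Shyamalkumar and Wang (2026) allow each indemnity to depend on all of the risks. To our knowledge, no earlier work bounds the loss from using a change-loss treaty per claim, under the exact VaR and uniformly over claim size distributions.

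We give such bounds and show that they are sharp. Whenever two or more claims occur with probability above $\alpha$, there is a claim size distribution for which every change-loss treaty has nearly twice the retained VaR of an equally priced convex treaty. The optimality theorem therefore does not extend to per-claim cover. Nothing worse than the factor 2 can happen for Poisson counts with $\alpha\le5\%$, or for counts whose probabilities do not increase from two claims onward. Some assumption on the count is needed, since counts bounded by $n$ can produce the factor $n$.

The upper bounds come from a tail inequality. Take two compound sums with one of the counts just described, and with summands in $[0,1]$ that are ordered in the convex order. We show that the less variable sum exceeds 2 no more often than the more variable sum exceeds 1. In the Poisson case the latter probability is assumed to be at most 5%. The convex order alone gives this conclusion only with 2 replaced by the conditional mean of the second sum above 1 (Fresen, 2022), and that mean can exceed 2.

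Several tools are borrowed. We use the supporting line idea of Cheung (2010), the crossing argument of Ohlin (1969), overshoot estimates in the style of Wald's identity and Lorden (1970), and a size-bias inequality as in Arratia and Baxendale (2015).

The next section sets up the model, and the one after it reduces the problem to the tail inequality. We then state the bounds, discuss them and give an example, before concluding. Appendix A derives the main results and Appendix B proves the lemmas.

## Per-claim reinsurance model

Let $X,X_1,X_2,\dots$ be independent and identically distributed nonnegative claims with $0<E[X]<\infty$. The claim count $N$ is independent of them and has $E[N]<\infty$. Write $w_k=\Pr\{N=k\}$. For $0<\alpha<1$, let
$$\mathrm{VaR}_\alpha(S)=\inf\{x:\Pr\{S>x\}\le\alpha\}.$$

Let $\mathcal F$ be the class of increasing convex functions $f$ with $0\le f(x)\le x$, where "increasing" is meant in the weak sense. For $f\in\mathcal F$, the *retention* $I_f(x)=x-f(x)$ is continuous, increasing and concave, with $I_f(0)=0$. Let $\mathcal C\subset\mathcal F$ consist of the change-loss treaties $c(x-d)_+$ with $0\le c\le1$ and $d\ge0$. Their retentions are exactly the functions
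$$J(x)=\min\{x,\,a+bx\},\qquad a\ge0,\quad 0\le b\le1.\tag{1}$$

For a retention $I$, the retained loss is $S_I=\sum_{i=1}^N I(X_i)$. Under the expectation premium principle with loading $\theta>0$, the insurer's total cost is
$$T_f=S_{I_f}+(1+\theta)E[N]E[f(X)].$$
As in Tan and Weng (2012), a lower bound on expected profit is equivalent to an upper bound $B\ge0$ on the expected ceded loss. The optimal value over a class $\mathcal G$ of treaties is thus
$$V_{\mathcal G}(B)=\inf\{\mathrm{VaR}_\alpha(T_f):\ f\in\mathcal G,\ E[N]E[f(X)]\le B\}.\tag{2}$$
Their model is the case $N\equiv1$.

Define the *loss factor* $\Gamma_\alpha(N)$ as the infimum of the constants $\Gamma\ge1$ with the following property. For every claim size distribution and every $f\in\mathcal F$, there is an $h\in\mathcal C$ such that
$$E[h(X)]=E[f(X)]\quad\text{and}\quad \mathrm{VaR}_\alpha(S_{I_h})\le\Gamma\,\mathrm{VaR}_\alpha(S_{I_f}).\tag{3}$$
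The two treaties in (3) have the same premium and give the same expected profit. Since VaR is translation invariant,
$$V_{\mathcal F}(B)\le V_{\mathcal C}(B)\le\Gamma_\alpha(N)\,V_{\mathcal F}(B)\tag{4}$$
for all $B$ and $\theta$ whenever $\Gamma_\alpha(N)$ is finite.

## Model reformulation

We write $Y\le_{cx}Z$ if $E[Y]=E[Z]$ and $E(Y-t)_+\le E(Z-t)_+$ for all $t$. This order is preserved under sums of independent terms and under compounding with a common count (Shaked and Shanthikumar, 2007, Section 3.A).

Choose the monetary unit so that a given treaty has retained VaR equal to 1. A claim whose retained part exceeds 1 breaches this level on its own, so retaining more of such a claim does not raise the probability of a breach. The first lemma finds a change-loss treaty that retains more of these claims and smooths the others.

**Lemma 1** Let $I=I_f$ with $f\in\mathcal F$, let $A=\{x\ge0:I(x)\le1\}$, and assume $\Pr\{X\in A\}>0$. There is a retention $J$ of the form (1) such that $J\le1$ on $A$, $J\ge I$ outside $A$, and $J(X)\le_{cx}I(X)$ conditionally on $X\in A$.

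For $0<s\le1$, let $N_s$ be the count whose probabilities are proportional to $w_ks^k$. Given a count and a random variable $Y$, let $\Sigma_Y$ denote the corresponding compound sum of independent copies of $Y$.

**Lemma 2** Let $\Gamma\ge1$. Suppose that for each count $N_s$ and all $[0,1]$-valued $Y\le_{cx}Z$,
$$\Pr\{\Sigma_Z>1\}\le\alpha\quad\Longrightarrow\quad\Pr\{\Sigma_Y>\Gamma\}\le\Pr\{\Sigma_Z>1\}.\tag{5}$$
Then (3) can always be satisfied with this $\Gamma$, and so $\Gamma_\alpha(N)\le\Gamma$.

## Sharp bounds and examples

We call $N$ log-concave if its support is an interval of integers and $w_k^2\ge w_{k-1}w_{k+1}$ for all $k\ge1$.

**Theorem 1** Let $0<\alpha<1$.

(a) If $w_2\ge w_3\ge w_4\ge\cdots$, then $\Gamma_\alpha(N)\le2$.

(b) If $N$ is Poisson and $\alpha\le0.05$, then $\Gamma_\alpha(N)\le2$.

(c) If $N$ is log-concave, then $\Gamma_\alpha(N)\le(3-\alpha)/(1-\alpha)$.

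(d) If $N\le n$ for an integer $n\ge1$, then $\Gamma_\alpha(N)\le n$.

**Theorem 2**

(a) If $\Pr\{N\ge2\}>\alpha$, then $\Gamma_\alpha(N)\ge2$.

(b) For every $0<\alpha<1$ and $n\ge2$, the supremum of $\Gamma_\alpha(N)$ over counts with values in $\{1,n\}$ is $n$.

(c) Fix a Poisson count with positive mean, a loading $\theta$ and a number $\gamma<2$. For all sufficiently small $\alpha$, there are a claim size distribution and a budget $B$ such that $V_{\mathcal C}(B)>\gamma V_{\mathcal F}(B)$.

All three parts remain true if the claim size distribution function is required to be continuous and strictly increasing on $(0,\infty)$, with a possible jump at 0.

The last requirement is the standing assumption of Tan and Weng (2012). Table 1 combines the two theorems for the usual count distributions.

**Table 1** The loss factor when $\Pr\{N\ge2\}>\alpha$

| Claim count | Tail probability | $\Gamma_\alpha(N)$ |
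|---|---|---|
| Poisson, any mean | $\alpha\le5\%$ | $2$ |
| Poisson, mean at most 3 | any | $2$ |
| Geometric, or negative binomial with shape at most 1 | any | $2$ |
| Any other Poisson, binomial, negative binomial or fixed count | any | between $2$ and $\frac{3-\alpha}{1-\alpha}$ |
| Worst count bounded by $n$ | any | $n$ |

**Remark 1** Theorem 1(d) with $n=1$ gives $V_{\mathcal C}(B)=V_{\mathcal F}(B)$, which is the structural part of Tan and Weng's result. By Theorem 2(b), no bound depending on $\alpha$ alone holds for all counts.

**Remark 2** The factor 2 can also be read as a guarantee on profit. Under Theorem 1(a) or (b), apply (3) to the treaty with retention $I_f/2$. This gives a change-loss treaty whose retained VaR is no larger than that of $f$ and whose expected retained loss is half as large. If the insurer charges the same loading $\theta$ as the reinsurer, its expected profit is $\theta E[S_I]$. The change-loss treaty then earns half the expected profit of $f$.

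**Remark 3** For Poisson counts, the inequality (5) with $\Gamma=2$ needs some restriction on $\alpha$. Let the count have a large mean $\Lambda$, let $Y\equiv\mu/\Lambda$, and let $Z$ be Bernoulli with mean $\mu/\Lambda$, where $\mu$ is slightly above 2. Then $\Pr\{\Sigma_Y>2\}$ is close to 1, while $\Pr\{\Sigma_Z>1\}$ is close to $1-3e^{-2}\approx0.594$. We do not claim that 5% is the largest admissible level.

**Example 1** Let $\alpha=5\%$. Claims of sizes 1, 100 and 4,000 arrive in independent Poisson numbers with means 0.001, 0.3545 and 0.0005. Consider the retention $I(x)=\min\{x/100,1\}$, which combines a quota share with excess-of-loss cover. Two or more claims of size at least 100 occur with probability $1-1.355e^{-0.355}\approx0.04991$. Two or more claims of size 1 occur with probability below $10^{-6}$. Hence $\mathrm{VaR}_\alpha(S_I)\le1.01$.

Now let $J$ be any retention of the form (1) that satisfies the same profit constraint, so that $E[S_J]\ge E[S_I]\ge0.355$. By concavity $E[S_J]\le0.3755\,J(100)$, and so $J(100)>0.945$. There are two cases.

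- If $J(4000)\ge1.8$, then $S_J\ge1.8$ whenever there are two claims of size at least 100 or one of size 4,000. This has probability about $0.05026$.
- If $J(4000)<1.8$, then $100b<0.045$ and hence $a>0.9$. Any two claims then give $S_J\ge1.8$, and this has probability about $0.05016$.

In both cases $\mathrm{VaR}_\alpha(S_J)\ge1.8$. A treaty with a large slope $b$ retains too much of the largest claims, and one with a small slope must retain too much of the smallest.

## Conclusion

Change-loss treaties lose their VaR optimality when they are applied claim by claim. Provided that $\Pr\{N\ge2\}>\alpha$, the worst-case increase in retained VaR at equal premium is exactly a factor of 2 in two settings. One is the compound Poisson model with $\alpha\le5\%$. The other is any count whose probabilities do not increase from two claims onward.

We have not determined the exact factor for the remaining log-concave counts, such as general binomial counts, for which it lies between 2 and $(3-\alpha)/(1-\alpha)$. When the premium is included in the objective, we have shown the factor 2 to be sharp only in the limit $\alpha\to0$.

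## References

Aboagye, E., Asimit, V., Fung, T.C., Peng, L. and Wang, Q. (2024) 'A revisit of the optimal excess-of-loss contract', arXiv:2405.00188.

Arratia, R. and Baxendale, P. (2015) 'Bounded size bias coupling: A Gamma function bound, and universal Dickman-function behavior', *Probability Theory and Related Fields* 162: 411–429.

Boonen, T.J., Han, X., Liu, P. and Wang, J. (2025) 'Pareto-optimal reinsurance under dependence uncertainty', arXiv:2512.11430.

Cai, J., Tan, K.S., Weng, C. and Zhang, Y. (2008) 'Optimal reinsurance under VaR and CTE risk measures', *Insurance: Mathematics and Economics* 43: 185–196.

Cai, J. and Wei, W. (2012) 'Optimal reinsurance with positively dependent risks', *Insurance: Mathematics and Economics* 50: 57–63.

Cheung, K.C. (2010) 'Optimal reinsurance revisited – A geometric approach', *ASTIN Bulletin* 40: 221–239.

Chi, Y. and Tan, K.S. (2011) 'Optimal reinsurance under VaR and CVaR risk measures: A simplified approach', *ASTIN Bulletin* 41: 487–509.

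Denuit, M. and Vermandele, C. (1998) 'Optimal reinsurance and stop-loss order', *Insurance: Mathematics and Economics* 22: 229–233.

Fadina, T., Hu, J., Liu, P. and Xia, Y. (2025) 'Optimal reinsurance with multivariate risks and dependence uncertainty', *European Journal of Operational Research* 321: 231–242.

Fresen, D.J. (2022) 'Optimal tail comparison under convex majorization', arXiv:2207.01872.

Lorden, G. (1970) 'On excess over the boundary', *Annals of Mathematical Statistics* 41: 520–527.

Ohlin, J. (1969) 'On a class of measures of dispersion with application to optimal reinsurance', *ASTIN Bulletin* 5: 249–266.

Shaked, M. and Shanthikumar, J.G. (2007) *Stochastic Orders*, New York: Springer.

Shyamalkumar, N.D. and Wang, T. (2026) 'On a class of optimal reinsurance problems', arXiv:2603.00813.

Strassen, V. (1965) 'The existence of probability measures with given marginals', *Annals of Mathematical Statistics* 36: 423–439.

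Tan, K.S. and Weng, C. (2012) 'Enhancing insurer value using reinsurance and value-at-risk criterion', *The Geneva Risk and Insurance Review* 37: 109–140.

## Appendix A

### Derivation of the bounds

We first verify (5) for three classes of counts and then construct the extremal examples. In Propositions A.1–A.3, the variables $Y\le_{cx}Z$ take values in $[0,1]$, the sums $\Sigma_Y$ and $\Sigma_Z$ have count $N$, and
$$p=\Pr\{\Sigma_Z>1\},\qquad \mu=E[\Sigma_Y]=E[\Sigma_Z].$$

**Proposition A.1** If $w_2\ge w_3\ge\cdots$, then $\Pr\{\Sigma_Y>2\}\le p$.

**Proof** Apply Lemma B.1 with $W=W'=0$, so that $C=0$. It gives $U_k\ge0$ for every $k$. Also $U_0=U_1=0$, because one summand cannot exceed 1. Summation by parts yields
$$p-\Pr\{\Sigma_Y>2\}=\sum_{k\ge0}w_kD_k=\sum_{k\ge2}(w_k-w_{k+1})U_k\ge0.$$
The boundary term vanishes because $|U_k|\le k+1$ and $E[N]<\infty$. $\square$

**Proposition A.2** If $N$ is log-concave and $p<1$, then
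$$\mu\le\frac{1+p}{1-p}\qquad\text{and}\qquad\Pr\Big\{\Sigma_Y>\frac{3-p}{1-p}\Big\}\le p.$$

**Proof** A log-concave count has an increasing hazard rate. Hence $\Pr\{N\ge k+j\}\le\Pr\{N\ge k\}\Pr\{N\ge j\}$, and summing over $j\ge1$ gives $E(N-k)_+\le E[N]\Pr\{N\ge k\}$.

Let $\tau$ be the first $k$ with $Z_1+\dots+Z_k>1$. It is independent of $N$, and $p=\Pr\{\tau\le N\}$. The overshoot at $\tau$ is at most 1, so
$$(\Sigma_Z-1)_+\le\mathbf 1\{\tau\le N\}+\sum_i Z_i\mathbf 1\{\tau<i\le N\}.$$
Each $Z_i$ is independent of the indicator that multiplies it. Therefore
$$\mu-1\le E(\Sigma_Z-1)_+\le p+E[Z]\,E(N-\tau)_+\le(1+\mu)p.$$
This gives the bound on $\mu$, and then $E(\Sigma_Y-1)_+\le E(\Sigma_Z-1)_+\le2p/(1-p)$. Markov's inequality completes the proof. $\square$

For Poisson counts with a large mean, Proposition A.1 does not apply directly. We separate off the largest summands, whose count has decreasing probabilities, and show that the other summands leave enough slack.

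**Proposition A.3** If $N$ is Poisson and $p\le0.05$, then $\Pr\{\Sigma_Y>2\}\le p$.

**Proof** Let $\Lambda=E[N]$. If $\Lambda\le3$, Proposition A.1 applies, so assume $\Lambda>3$. Put $\kappa(u)=3u/(9-2u)$.

*Step 1: splitting the summands.* By Strassen (1965), $Y\le_{cx}Z$ implies that the two variables can be coupled so that $E[Z\mid Y]=Y$. Let $H$ be an event of probability $1/(2\Lambda)$ on which $Y$ takes its largest values, with ties broken by an independent uniform variable. By Jensen's inequality, $Y\le_{cx}Z$ holds conditionally on $H$ and also conditionally on its complement. Put $m=E[Y\mid H]\le1$. Outside $H$ we have $Y\le m$.

Poisson thinning gives
$$\Sigma_Y=W+\sum_{i=1}^{N'}Y_i',\qquad\Sigma_Z=W'+\sum_{i=1}^{N'}Z_i'.$$
Here $N'$ is Poisson with mean $1/2$, and the pairs $(Y_i',Z_i')$ have the law of $(Y,Z)$ given $H$. The variables $W\le_{cx}W'$ are the compound Poisson sums over the remaining summands, and they are independent of $N'$ and of these pairs. The summands of $W$ are at most $m$.

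Let $u=E[W]=E[W']$. We use the notation of Lemma B.1 for this decomposition. In particular,
$$q_0=\Pr\{W>2\},\quad p_0=\Pr\{W'>1\},\quad D_0=p_0-q_0,\quad C=E(W'-2)_+.$$

*Step 2: the range of $(u,m)$.* Proposition A.2 gives $\mu\le21/19$, so $\kappa(\mu)<1/2$. By Lemma B.2(b),
$$E(\Sigma_Y-1)_+\le E(\Sigma_Z-1)_+\le p+E(\Sigma_Z-2)_+\le(1+\kappa(\mu))p\le0.075.$$
The left side is at least $u-1$. It is also at least
$$E[(\Sigma_Y-1)\mathbf 1\{N'\ge1\}]=(u-1)(1-e^{-1/2})+m/2.$$
Consequently,
$$u\le1.075,\qquad m\le0.15+2(1-e^{-1/2})(1-u),\tag{A.1}$$
where $2(1-e^{-1/2})<0.787$.

*Step 3: the slack in the small summands.* We claim that
$$(3-m)D_0\ge2C.\tag{A.2}$$
If $u=0$, both sides vanish, so let $u>0$. Lemma B.2(a), used at $t=2$ and at $t=2-m$, gives
$$\Pr\{W>2-m\}\ge\frac2u\,q_0,\qquad\Pr\{W>2-2m\}\ge\frac2u\cdot\frac{2-m}u\,q_0.$$
Integrating the decreasing function $\Pr\{W>t\}$ over $[1,2]$, we obtain $E(W-1)_+\ge L(u,m)\,q_0$, where
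$$L(u,m)=m+\frac2u\Big[1-m+(1-2m)_+\Big(\frac{2-m}{u}-1\Big)\Big].$$
Lemma B.2(b) gives $C\le\kappa(u)p_0$. Hence
$$L(u,m)\,q_0\le E(W-1)_+\le E(W'-1)_+\le p_0+C\le(1+\kappa(u))p_0.$$
It follows that (A.2) holds provided that
$$\Psi(u,m):=\frac{1+\kappa(u)}{L(u,m)}+\frac{2\kappa(u)}{3-m}\le1.$$

On $0<u\le1.075$ and $0\le m\le1$, the function $L$ is positive and decreasing in each variable. Thus $\Psi$ is increasing in each variable. In each row of Table A1, the bound on $m$ comes from (A.1) at the left endpoint of the interval. The other entries are evaluated at the right endpoint and at this bound on $m$. Every row has $\Psi<1$, which proves (A.2).

**Table A1** Verification of $\Psi\le1$

| Range of $u$ | $m\le$ | $\kappa\le$ | $L\ge$ | $\Psi\le$ |
|---|---|---|---|---|
| $(0,\,0.3]$ | 0.937 | 0.108 | 1.35 | 0.93 |
| $[0.3,\,0.6]$ | 0.701 | 0.231 | 1.69 | 0.93 |
| $[0.6,\,0.8]$ | 0.465 | 0.325 | 1.96 | 0.94 |
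| $[0.8,\,0.95]$ | 0.308 | 0.402 | 2.39 | 0.89 |
| $[0.95,\,1.075]$ | 0.190 | 0.471 | 2.48 | 0.93 |

*Step 4: adding the large summands.* Define $\tilde U_0=D_0$ and $\tilde U_k=(1-m)\tilde U_{k-1}-C$ for $k\ge1$. Lemma B.1 gives $U_k\ge\tilde U_k$, and
$$\tilde U_k-\tilde U_{k-1}=-(1-m)^{k-1}(mD_0+C).$$
The probabilities $w_k'=e^{-1/2}2^{-k}/k!$ of $N'$ are decreasing. Summing by parts twice,
$$\begin{aligned}
p-\Pr\{\Sigma_Y>2\}&=\sum_{k\ge0}(w'_k-w'_{k+1})U_k\ \ge\ \sum_{k\ge0}(w'_k-w'_{k+1})\tilde U_k\\
&=e^{-1/2}\Big[D_0-(mD_0+C)\sum_{k\ge1}\frac{(1-m)^{k-1}}{2^k\,k!}\Big].
\end{aligned}$$
Since $k!\ge2^{k-1}$, the last series is at most $2/(3+m)$. By (A.2), $D_0\ge0$. The bracket is therefore at least
$$\frac{(3-m)D_0-2C}{3+m},$$
which is nonnegative by (A.2). $\square$

**Proof of Theorem 1** Each hypothesis on $N$ passes to $N_s$. Parts (a), (b) and (c) follow from Lemma 2 and Propositions A.1, A.3 and A.2, respectively. In (c) we use that $(3-p)/(1-p)$ is increasing in $p$. Part (d) follows from Lemma 2 because $\Sigma_Y\le n$. $\square$

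All the lower bounds use one construction. Fix an integer $n\ge2$ and numbers $0<\varepsilon<1/4$ and $M>1$, and put $K=n/\varepsilon$. Let $X$ equal $1$, $M$ and $KM$ with positive probabilities $r_1$, $r_2$ and $r_3$, and equal 0 otherwise. Assume that
$$r_1+Kr_3\le\varepsilon r_2.\tag{A.3}$$
The treaty $f(x)=(1-1/M)x+(x-M)_+/M$ belongs to $\mathcal F$. Its retention is $I(x)=\min\{x/M,1\}$, and $E[I(X)]\ge r_2$. Define three events, whose probabilities do not depend on $M$:

- $E_0$: at least two claims are of size $M$ or $KM$;
- $E_1$: at least $n$ claims are positive;
- $E_2$: at least $n$ claims are of size $M$ or $KM$, or at least one is of size $KM$.

**Proposition A.4**

(a) Outside $E_0$, we have $S_I\le1+\varepsilon$ unless more than $\varepsilon M$ claims equal 1.

(b) Let $J$ be of the form (1) with $E[J(X)]\ge(1-\varepsilon)r_2$. Then $S_J\ge n(1-3\varepsilon)$ throughout $E_1$ or throughout $E_2$. In particular, if both events have probability above $\alpha$, then $\mathrm{VaR}_\alpha(S_J)\ge n(1-3\varepsilon)$.

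**Proof** Part (a) is immediate. For (b), note that $J(1)\le J(M)$ and $J(KM)\le KJ(M)$. By (A.3), $E[J(X)]\le(1+\varepsilon)r_2J(M)$, and so $J(M)\ge1-2\varepsilon$.

If $J(KM)\ge n$, then $S_J\ge n(1-2\varepsilon)$ on $E_2$. Otherwise $a+bKM<n$, because $KM>n$. Then $bM<\varepsilon$, and $a\ge J(M)-bM\ge1-3\varepsilon$. Thus $J(1)\ge1-3\varepsilon$, and $S_J\ge n(1-3\varepsilon)$ on $E_1$. $\square$

**Proof of Theorem 2**

(a) Take $n=2$. Let $\varphi(t)$ be the probability that at least two of the $N$ claims are marked, when each is marked independently with probability $t$. This function is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)>\alpha$. Let $t_0\in(0,1)$ solve $\varphi(t_0)=\alpha$.

Fix $r>0$ with $t_0+r\le1$ and $(1+K)r\le\varepsilon(t_0-2r)$. For $t\in(t_0-r,t_0)$, put $r_1=r_3=r$ and $r_2=t-r$. Then (A.3) holds, and
$$\Pr(E_0)=\varphi(t)<\alpha,\qquad\Pr(E_1)=\varphi(t+r)>\alpha,$$
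$$\Pr(E_2)=\varphi(t)+rE[N(1-t)^{N-1}].$$
Fix $t$ so close to $t_0$ that $\Pr(E_2)>\alpha$. Then take $M$ so large that $\Pr\{N>\varepsilon M\}<\alpha-\varphi(t)$. Proposition A.4 gives $\Gamma_\alpha(N)\ge2(1-3\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$.

(b) Put $r_1=(1-\alpha)r_3/(2n)$ and $r_2=1-r_1-r_3$, with $r_3$ small enough for (A.3). Take $M=n/\varepsilon$, so that there are never more than $\varepsilon M$ claims. Let $N=n$ with probability $w$ and $N=1$ otherwise. Then
$$\Pr(E_0)\le w(1-r_1^n),\qquad\Pr(E_1)=w,\qquad\Pr(E_2)\ge w(1-nr_1)+(1-w)r_3.$$
At $w=\alpha$, the first bound is below $\alpha$ and the last is above $\alpha$. For $w$ slightly above $\alpha$ we therefore have $\Pr(E_0)<\alpha<\min\{\Pr(E_1),\Pr(E_2)\}$. Proposition A.4 gives $\Gamma_\alpha(N)\ge n(1-3\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$, and use Theorem 1(d) for the upper bound.

(c) Let $\Lambda=E[N]$, $n=2$ and $M=2/\varepsilon$. Fix $\eta>0$ with $(1+K)\eta\le\varepsilon(1-\eta)$. Define $t>0$ by $\alpha=(1+\eta)t^2/2$, and put $\Lambda r_1=\Lambda r_3=\eta t$ and $\Lambda r_2=(1-\eta)t$. As $\alpha\to0$,
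$$\Pr(E_0)\sim t^2/2,\qquad\Pr(E_1)\sim(1+\eta)^2t^2/2,\qquad\Pr(E_2)\ge1-e^{-\eta t}.$$
The probability that more than $\varepsilon M=2$ claims equal 1 is $O(t^3)$. For small $\alpha$, Proposition A.4 with the budget $B=\Lambda E[f(X)]=O(t)$ therefore gives
$$V_{\mathcal F}(B)\le1+\varepsilon+(1+\theta)B,\qquad V_{\mathcal C}(B)\ge2(1-3\varepsilon).$$
It suffices to choose $\varepsilon$ with $2(1-3\varepsilon)>\gamma(1+\varepsilon)$.

It remains to smooth the claim size distribution. Let $X^\delta$ equal $(1+\delta U)X$ with probability $1-\delta$, where $U$ is an independent uniform variable on $[0,1]$. With probability $\delta$, let it be an independent standard exponential variable. Its distribution function is continuous and strictly increasing on $(0,\infty)$.

By concavity, the factor $1+\delta U$ multiplies any retained amount by a number in $[1,1+\delta]$. The probability that some claim is replaced by an exponential variable is at most $\delta E[N]$. Moreover, for every retention $J$,
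$$E[J(X^\delta)]\le(1+\delta)E[J(X)]+\delta,\qquad E[I(X^\delta)]\ge(1-\delta)r_2.$$
For small $\delta$, the condition $E[J(X^\delta)]\ge E[I(X^\delta)]$ thus implies the hypothesis of Proposition A.4(b), uniformly in $J$. All the comparisons with $\alpha$ above were strict, so they persist. The bound $1+\varepsilon$ becomes $(1+\delta)(1+\varepsilon)$, and the budget in (c) changes by $O(\delta)$. The conclusions follow on taking $\delta$ small. $\square$

## Appendix B

### Some lemmas

**Proof of Lemma 1** We choose a line $\ell$ and put $J(x)=\min\{x,\ell(x)\}$.

Suppose first that $A=[0,\infty)$. Then $I(x)\le\min\{x,1\}$. By continuity, some constant $\ell\in[0,1]$ gives $E[J(X)]=E[I(X)]$.

Otherwise $A=[0,x_1]$, where $I(x_1)=1$ and $x_1\ge1$. Let $b_0$ be the right derivative of $I$ at $x_1$. By concavity, $0\le b_0\le1/x_1$. Consider the lines
$$\ell(x)=1+b(x-x_1),\qquad b_0\le b\le1/x_1.$$
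Each gives a retention of the form (1), with $J\le1$ on $A$ and $J\ge I$ outside $A$. On $A$, we have $J\ge I$ when $b=b_0$, and $J(x)=x/x_1\le I(x)$ when $b=1/x_1$. Some $b$ therefore makes the conditional means of $J(X)$ and $I(X)$ given $X\in A$ equal.

In either case, if $J(x)<I(x)$ at some $x\in A$, then $J\le I$ at all later points of $A$. Indeed, $J(x)<I(x)$ means $\ell(x)<I(x)$. The function $\ell-I$ is decreasing in the first case, and it is convex with a zero at $x_1$ in the second.

Together with the equality of the means, this sign pattern shows that $I(X)-J(X)$ has a nonnegative integral over $\{X\in Q\}$ for every upper interval $Q$ of $A$. Take $Q=\{x\in A:J(x)>t\}$ and use
$$(I-t)_+-(J-t)_+\ge(I-J)\mathbf 1\{J>t\}.$$
This proves the conditional convex order. $\square$

**Proof of Lemma 2** Let $I=I_f$ and $v=\mathrm{VaR}_\alpha(S_I)$. If $I\equiv0$, then $f\in\mathcal C$ and there is nothing to prove. Otherwise $I>0$ on $(0,\infty)$. If $v=0$, a positive claim then occurs with probability at most $\alpha$. In that case every treaty has zero retained VaR, and a quota share satisfies (3).

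We may thus rescale so that $v=1$. Put $s=\Pr\{X\in A\}$. Then $s>0$, since $s=0$ would give $\Pr\{N\ge1\}=\Pr\{S_I>1\}\le\alpha$ and hence $v=0$. Take $J$ from Lemma 1, and let $Y$ and $Z$ have the conditional laws of $J(X)$ and $I(X)$ given $X\in A$.

Let $G$ be the event that all $N$ claims lie in $A$. Given $G$, the count has the law of $N_s$, and $S_J$ and $S_I$ have the laws of $\Sigma_Y$ and $\Sigma_Z$. Outside $G$ we have $S_I>1$. Hence
$$\alpha\ge\Pr\{S_I>1\}=1-\Pr(G)+\Pr(G)\Pr\{\Sigma_Z>1\}.$$
In particular $\Pr\{\Sigma_Z>1\}\le\alpha$. By (5),
$$\Pr\{S_J>\Gamma\}\le1-\Pr(G)+\Pr(G)\Pr\{\Sigma_Y>\Gamma\}\le\alpha.$$

Lemma 1 also gives $E[J(X)]\ge E[I(X)]$. Replace $J$ by $\min\{x,t(a+bx)\}$, where $t\in[0,1]$ is chosen by continuity to make the two means equal. This does not increase the retained VaR, and the corresponding treaty satisfies (3). $\square$

**Lemma B.1** Let $Y\le_{cx}Z$ take values in $[0,1]$ and have mean $m$. Let $(Y_i)$ and $(Z_i)$ be sequences of independent copies of them. Let $W\le_{cx}W'$ be nonnegative, integrable and independent of these sequences. For $k\ge0$, put
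$$A_k=W+\sum_{i=1}^kY_i,\qquad A_k'=W'+\sum_{i=1}^kZ_i,$$
$$q_k=\Pr\{A_k>2\},\qquad p_k=\Pr\{A_k'>1\},\qquad D_k=p_k-q_k,\qquad U_k=\sum_{j=0}^kD_j.$$
Then, with $C=E(W'-2)_+$ and $U_{-1}=0$,
$$U_k\ge(1-m)U_{k-1}-C\qquad\text{for all }k\ge0.$$

**Proof** For $x\ge0$ and $0\le y\le1$,
$$\mathbf 1\{x>2\}\le(x-1)_+-(x-2)_+\le\mathbf 1\{x>1\},$$
$$y\,\mathbf 1\{x>2\}\le(x+y-2)_+-(x-2)_+\le y\,\mathbf 1\{x>1\}.$$
Apply the second line to each added summand and take expectations. This gives
$$E(A_k-2)_+\ge m\sum_{j<k}q_j,\qquad E(A_k'-2)_+\le C+m\sum_{j<k}p_j.$$
The first line and the relation $A_k\le_{cx}A_k'$ now yield
$$q_k+m\sum_{j<k}q_j\le E(A_k-1)_+\le E(A_k'-1)_+\le p_k+C+m\sum_{j<k}p_j.$$
Thus $D_k+mU_{k-1}\ge-C$, which is the assertion. $\square$

**Lemma B.2** Let $W$ be compound Poisson with mean $u$ and summands in $[0,y]$.

(a) For every $t>0$, we have $t\Pr\{W>t\}\le u\Pr\{W>t-y\}$.

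(b) If $y\le1$ and $u<9/2$, then $E(W-2)_+\le\dfrac{3u}{9-2u}\Pr\{W>1\}$.

**Proof** Let $\lambda$ be the Poisson mean and let $\xi$ be a further independent summand. The Poisson probabilities satisfy $kw_k=\lambda w_{k-1}$. For increasing $g\ge0$, this gives
$$E[Wg(W)]=\lambda E[\xi\,g(W+\xi)]\le u\,E[g(W+y)].$$
Part (a) follows by taking $g(x)=\mathbf 1\{x>t\}$.

For (b), take $g(x)=(1-2/x)_+$ with $g(0)=0$. Then $xg(x)=(x-2)_+$, and
$$g(x+1)=\frac{(x-1)_+}{x+1}\le\frac13\mathbf 1\{x>1\}+\frac29(x-2)_+.$$
Hence
$$E(W-2)_+\le\frac u3\Pr\{W>1\}+\frac{2u}9E(W-2)_+,$$
and rearranging proves (b). $\square$
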